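\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}

\title{Gradient Splitting under State Refinement:\\ A Sharp Threshold for Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Olshevsky showed that TD($\lambda$) follows a splitting of the gradient of a quadratic, namely a weighted average of the squared stationary norm and squared Dirichlet seminorms. When the splitting is a true gradient, the limits of TD on nested feature spaces obey the Pythagorean theorem. We ask how much of this survives for a general chain when a state aggregation is repeatedly refined. The answer is decided by the total weight $\beta=\gamma(1-\lambda)/(1-\gamma\lambda)$ of the Dirichlet terms. With $K$ cells, the Pythagorean inequality holds up to a polylogarithmic factor if $\beta\le 1/2$, and it fails by a power of $K$ if $\beta>1/2$. We also find the exact worst-case distribution of the largest value assigned to a state during refinement. This gives a maximal inequality with the best constant. It also shows that refinement is guaranteed to converge almost everywhere for rewards in $L^p$ exactly when $p>1/(1-\beta)$.
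\end{abstract}

\section{Introduction}

Temporal difference (TD) learning \citep{sutton} estimates the value function of a policy from observed transitions. Its convergence with linear features was proved by \citet{tvr97}, and finite-time bounds under Markov sampling were given by \citet{brs}. \citet{ollivier} observed that on a reversible chain the mean update is gradient descent on a quadratic built from the Dirichlet form. \citet{lo} showed that on every chain it is a \emph{splitting} of that gradient, which is enough to carry over the usual convergence proofs. Their quadratic has since been used to analyze TD without projections \citep{leeorabona}.

These works keep the features fixed. A common way to improve features is to begin with a coarse aggregation of the states and keep dividing its cells \citep{munosmoore,whiteson}. Each aggregation then has its own TD limit. The classical bounds control one limit at a time in mean square \citep{tvr97}, or control all of them in terms of the worst state \citep{tvr96}. They say little about how far the limits travel in total, or about what a typical state experiences along the way.

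For a true gradient, the total movement is controlled by the Pythagorean theorem. The best substitute we know of for non-symmetric problems comes from adaptive finite elements. \citet{feischl} proved that over $N$ refinements the Pythagorean inequality loses at most a factor $O(N^{1-\delta})$, for some $\delta>0$. \citet{gantumur} gave a geometric proof with an explicit exponent, together with abstract examples in which a power of $N$ is lost. \citet{fn} extended the upper bound to monotone nonlinear problems. These results do not use the positivity of a transition matrix or of averaging over cells.

In this paper we show that for state aggregation the loss has a phase transition. For TD(0) it is polylogarithmic in the number of cells when $\gamma\le1/2$ and polynomial when $\gamma>1/2$. For TD($\lambda$) it is polylogarithmic exactly when $\lambda\ge 2-1/\gamma$. Thus long enough traces improve the known polynomial bound to a polylogarithmic one at every discount factor, and no shorter traces do.

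The threshold comes from the constant $2$ in Doob's inequality. At $\gamma=0$ the TD limits form a martingale, and the extremal law of its maximum was found by \citet{bd} and \citet{dg}. We find the extremal law for all $\gamma$ and $\lambda$. The upper bound is an iteration of the classical argument. The main work is a construction showing that the iteration loses nothing.

\section{Preliminaries}

We collect notation and recall the facts about TD that we need.

\subsection{Markov Reward Processes}

A fixed policy induces a transition matrix $P$ on a finite set $\mathcal S$ and a vector $R$ of expected rewards. We assume that $P$ is irreducible and aperiodic, with stationary distribution $\pi$. For $\gamma\in(0,1)$ the value function is $V=(I-\gamma P)^{-1}R$.

We write $\|\cdot\|_p$ for the norm of $L^p(\pi)$, and $\|\cdot\|_D$, $\langle\cdot,\cdot\rangle_D$ when $p=2$. A stochastic matrix that preserves $\pi$ is nonexpansive in all these norms. The $j$-step Dirichlet seminorm is given by
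\[
\|U\|_{{\rm Dir},j}^2=\frac12\sum_{s,s'}\pi_sP^j(s,s')\,(U(s')-U(s))^2 .
\]
Maxima, absolute values and inequalities between vectors are taken entrywise.

\subsection{Temporal Difference Learning and Eligibility Traces}

Fix $\lambda\in[0,1)$ and set
\[
\beta=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad
Q=(1-\gamma\lambda)\sum_{j\ge0}(\gamma\lambda)^jP^{j+1},\qquad
R_\lambda=(I-\gamma\lambda P)^{-1}R .
\]
The matrix $Q$ is stochastic and preserves $\pi$. We have $V=R_\lambda+\beta QV$ and $(1-\beta)(1-\gamma\lambda)=1-\gamma$. For TD(0) these objects are $\beta=\gamma$, $Q=P$ and $R_\lambda=R$.

With linear features and suitable step-sizes, TD($\lambda$) converges to the solution of $U=\Pi(R_\lambda+\beta QU)$, where $\Pi$ is the $D$-orthogonal projection onto the span of the features \citep{tvr97}. All our results concern this limit.

\subsection{State Aggregation and Refinement}

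A \emph{refinement} is a sequence of partitions $\cA_0,\dots,\cA_N$ of $\mathcal S$, each at least as fine as the one before. If $\cA_N$ has at most $K$ cells, then at most $K$ of the partitions are distinct. An \emph{instance} consists of a chain, a reward and a refinement.

At stage $m$ the features are the indicators of the cells of $\cA_m$. The projection $\Pi_m$ replaces a vector by its $\pi$-average on each cell, and the TD limit is
\begin{equation}\label{eq:fix}
V_m=\Pi_m(R_\lambda+\beta QV_m)=\sum_{k\ge0}\beta^k(\Pi_mQ)^k\Pi_mR_\lambda .
\end{equation}

Let $\cM U=\max_m\Pi_m|U|$. We use Doob's inequalities \citep{durrett}: for $t\ge0$ and $p>1$,
\begin{equation}\label{eq:doob}
t\,\pi(\cM U\ge t)\le\sum_{s:\,\cM U(s)\ge t}\pi_s|U(s)|,\qquad
\|\cM U\|_p\le\frac{p}{p-1}\|U\|_p .
\end{equation}
The decreasing rearrangement of $U$ is
\[
U\dn(x)=\max\{t\ge0:\pi(|U|\ge t)\ge x\},\qquad x\in(0,1].
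\]
It is the level that $|U|$ reaches on a fraction $x$ of the states, and it has the same $L^p$ norms as $U$.

\section{Our main result: a threshold for refinement}

\subsection{Gradient splitting and the Pythagorean theorem}

\citet{lo} call $B(\theta-a)$ a splitting of the gradient of $(\theta-a)^TA(\theta-a)$ when $B+B^T=2A$. By their Theorem 2, the negative mean TD($\lambda$) update splits the gradient of $\theta\mapsto F(V_\theta-V_{\theta^*})$. Here $V_\theta$ is the linear approximation, $\theta^*$ is the limiting parameter, and
\[
F(U)=(1-\beta)\|U\|_D^2+(1-\lambda)\sum_{j\ge0}\lambda^j\gamma^{j+1}\|U\|_{{\rm Dir},j+1}^2=\langle U,(I-\beta Q)U\rangle_D .
\]
The weights of the Dirichlet terms add up to $\beta$, and $(1-\beta)\|U\|_D^2\le F(U)\le2\|U\|_D^2$. When the splitting is symmetric, $F$ gives an exact account of refinement.

\begin{proposition}\label{prop:rev}
If $P$ is reversible, then $\sum_{m=1}^NF(V_m-V_{m-1})+F(V-V_N)=F(V-V_0)$.
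\end{proposition}

\begin{proof}
In this case $\langle U,(I-\beta Q)W\rangle_D$ is an inner product. Equation (\ref{eq:fix}) says that $\Pi_m(I-\beta Q)(V-V_m)=0$. Hence the $V_m$ are the orthogonal projections of $V$, in this inner product, onto nested subspaces.
\end{proof}

So on a reversible chain the initial error bounds the sum of all later changes. We measure how far a general splitting can depart from this.

\begin{definition}
For fixed $\gamma$, $\lambda$ and $K\ge2$, let $C(K)$ be the smallest number such that
\[
\sum_{m=1}^NF(V_m-V_{m-1})\le C(K)\,F(V-V_0)
\]
in every instance with at most $K$ cells.
\end{definition}

\subsection{Our contribution}

The theorem of \citet{feischl} gives $C(K)=O(K^{1-\delta})$. Our first result determines when a power of $K$ is really lost.

\begin{theorem}\label{thm:threshold}
\textup{(a)} For every $K\ge2$,
\[
C(K)\le\frac{48\log_2K}{1-\beta}\Big(\sum_{k\ge0}\beta^k\min\{2^k,\sqrt K\}\Big)^2 .
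\]
Thus $C(K)$ is $O(\log K)$ for $\beta<1/2$, is $O(\log^3K)$ for $\beta=1/2$, and is $O(K^{\log_2(2\beta)}\log K)$ for $\beta>1/2$.

\textup{(b)} If $\beta>1/2$, there is $c=c(\gamma,\lambda)>0$ such that $C(K)\ge K^c$ for all large $K$. For TD(0) one can take $c=1-O(\sqrt{1-\gamma})$ as $\gamma\to1$.
\end{theorem}

In words, \emph{the Pythagorean inequality survives up to logarithms exactly when the Dirichlet terms carry at most half of the weight in $F$.} This condition is equivalent to $\gamma(2-\lambda)\le1$, so the choice $\lambda=\gamma$ always meets it. Part (a) does not depend on the number of states, the mixing time or the sizes of the cells.

Both parts are proved by studying the largest magnitude that each state is ever assigned,
\[
M=\max_{0\le m\le N}|V_m| .
\]
Its worst-case distribution can be found exactly. For nonincreasing $\rho:(0,1]\to[0,\infty)$, define
\[
\cG\rho(x)=\frac1{1-\gamma\lambda}\int_0^1y^{-\beta}\rho(xy)\,dy\ \in[0,\infty].
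\]

\begin{theorem}\label{thm:law}
\textup{(a)} In every instance, $M\dn\le\cG R\dn$ on $(0,1]$.

\textup{(b)} For every nonincreasing $\rho:(0,1]\to[0,\infty)$ there is a sequence of instances, with $R\ge0$ and $R\dn\le\rho$, along which $M\dn(x)\to\cG\rho(x)$ for every $x\in(0,1)$.
\end{theorem}

At $\gamma=0$ the formula reduces to that of \citet{bd} and \citet{dg}. The proofs of both theorems are in the appendix.

It is classical that composing conditional expectations can damage pointwise behavior \citep{burkholder}. Still, one might expect part (a) to be wasteful. Its proof lets every factor $\Pi_m$ in (\ref{eq:fix}) use a different partition at every state, whereas TD uses one partition throughout, and divided cells are never merged again. Our construction gets around this by arranging the states in layers that are refined at very different speeds. Within each layer the cells are divided in a staggered order, so that at almost every stage a cell of each required size is available.

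\section{Consequences}

We now work out what Theorem \ref{thm:law} says about the predictions at individual states.

\subsection{A maximal inequality with the best constant}

Each single limit satisfies $\|V_m\|_p\le\|R\|_p/(1-\gamma)$ for all $p\ge1$. Controlling all the limits together requires more moments.

\begin{corollary}\label{cor:doob}
If $1/(1-\beta)<p<\infty$, then
\[
\|M\|_p\le\frac{p}{p(1-\gamma)-(1-\gamma\lambda)}\,\|R\|_p ,
\]
and the constant cannot be reduced. If $1\le p\le1/(1-\beta)$, no finite constant works for all instances.
\end{corollary}

\begin{proof}
The function $x\mapsto\rho(xy)$ has $L^p$ norm at most $y^{-1/p}\|\rho\|_p$. By Minkowski's inequality,
\[
\|\cG\rho\|_p\le\frac{\|\rho\|_p}{(1-\gamma\lambda)(1-\beta-1/p)},
\]
which is the stated constant. Conversely, take $\rho(x)=x^{-a}$ with $0<a<\min\{1/p,1-\beta\}$. Then
\begin{equation}\label{eq:eig}
\cG\rho=\frac{\rho}{(1-\gamma\lambda)(1-\beta-a)} .
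\end{equation}
Apply Theorem \ref{thm:law}(b) and Fatou's lemma, and let $a$ increase to $\min\{1/p,1-\beta\}$.
\end{proof}

For TD(0), the critical number of moments is the horizon $1/(1-\gamma)$.

\subsection{Rare rewards}

The effect also appears with bounded rewards. Taking $\rho$ to be the indicator of $(0,a]$ in Theorem \ref{thm:law} gives the following.

\begin{corollary}
Suppose that $0\le R\le1$ and $\pi(R>0)\le a$. Then for $a\le x<1$,
\[
M\dn(x)\le\frac{(a/x)^{1-\beta}}{1-\gamma},
\]
and the right-hand side is the supremum over such instances.
\end{corollary}

For example, take TD(0) with $\gamma=0.99$ and $a=10^{-6}$. Values lie in $[0,100]$, and the mean of $V$ is at most $10^{-4}$. Every $V_m$ has exactly the same mean as $V$, so the mean adjustment of \citet{lo} has nothing to correct. Yet there is an instance in which states of total probability $0.99$ are each valued above $87$ at some stage. The instances we construct are very large, and their order of refinement is adversarial.

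\subsection{Convergence at almost every state}

Equation (\ref{eq:fix}) also makes sense on a general probability space $(\mathcal S,\pi)$ with a Markov kernel $P$ that preserves $\pi$. Let $\cA_0,\cA_1,\dots$ be increasingly fine finite partitions that generate the $\sigma$-field. At $\gamma=0$, the martingale convergence theorem gives $V_m\to V$ almost everywhere for every integrable reward. Its counterpart for TD is as follows.

\begin{corollary}\label{cor:ae}
If $R\in L^p(\pi)$ for some $p>1/(1-\beta)$, then $V_m\to V$ almost everywhere. If $1\le p\le1/(1-\beta)$, there is an example with $R\in L^p(\pi)$ and $\limsup_mV_m=\infty$ almost everywhere.
\end{corollary}

In particular, finite reward variance guarantees almost everywhere convergence of TD(0) under refinement exactly when $\gamma<1/2$.

\section{Conclusion}

For fixed features, a gradient splitting can be analyzed much like a gradient. When a state aggregation is refined, the resemblance persists up to logarithms if $\gamma(2-\lambda)\le1$ and fails polynomially otherwise. The cause is a maximal function whose extremal law we have determined.

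We have not found the exact growth exponent of $C(K)$ above the threshold, or the right logarithmic factor below it. It is also open whether reversibility lowers the number of moments needed in Corollary \ref{cor:ae}. Lemma \ref{lem:rm} shows that reversible chains satisfy a mean-square maximal inequality up to logarithms for every $\gamma$.

\appendix

\section{Proofs of Theorems \ref{thm:threshold}(a) and \ref{thm:law}(a)}

Let $\cH u(x)=\int_0^1u(xy)\,dy$ be the Hardy operator. If $\xi_1,\xi_2,\dots$ are independent and uniform on $(0,1)$, then $\cH^{k+1}u(x)=E\,u(x\xi_1\cdots\xi_{k+1})$. The product $\xi_1\cdots\xi_{k+1}$ has density $\ln^k(1/y)/k!$. Summing the exponential series gives
\begin{equation}\label{eq:series}
\cG=\frac1{1-\gamma\lambda}\sum_{k\ge0}\beta^k\cH^{k+1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:law}(a)]
For any $U$,
\[
x\,\cH U\dn(x)=\max\{\langle g,|U|\rangle_D:\ 0\le g\le1,\ \langle g,\mathbf 1\rangle_D\le x\}.
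\]
Hence $U\mapsto\cH U\dn(x)$ is subadditive. It also does not increase when a $\pi$-preserving stochastic matrix is applied to $U$, because the adjoint matrix preserves the constraints on $g$.

Let $t=(\cM U)\dn(x)$ and $x'=\pi(\cM U\ge t)$, so that $x'\ge x$. The first inequality in (\ref{eq:doob}) gives $t\le\cH U\dn(x')\le\cH U\dn(x)$. Thus $(\cM U)\dn\le\cH U\dn$.

By (\ref{eq:fix}), $M\le\cM(|R_\lambda|+\beta QM)$. Both $Q$ and $(1-\gamma\lambda)(I-\gamma\lambda P)^{-1}$ are stochastic and preserve $\pi$, so the facts above give
\[
M\dn\le\frac{\cH R\dn}{1-\gamma\lambda}+\beta\,\cH M\dn .
\]
Iterate this inequality. The remainder after $k$ steps is at most $\beta^k\|M\|_\infty$, and (\ref{eq:series}) finishes the proof.
\end{proof}

\noindent{\bf From maxima to increments.} The next lemma is where the number of cells enters. Its last step is the usual proof of the Carleson embedding theorem on a tree.

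\begin{lemma}\label{lem:carleson}
Suppose that $\cA_N$ has at most $K$ cells, where $K\ge2$, and that $|Z_m|\le Z$ for all $m$. Then
\[
\sum_{m=1}^N\|(\Pi_m-\Pi_{m-1})Z_{m-1}\|_D^2\le24\log_2K\,\|Z\|_D^2 .
\]
\end{lemma}

\begin{proof}
Break each step of the refinement into divisions of one cell into two. All the cells that occur form a binary forest with at most $K$ leaves. Write $[U]_J$ for the $\pi$-average of $U$ on a node $J$. Set $c_J=\min\{\pi(J),\pi(J')\}$ if $J$ has a sibling $J'$, and $c_J=0$ if $J$ is a root.

By orthogonality, the left-hand side is a sum over divisions. A division into $J,J'$ made during step $m$ contributes
\[
\frac{\pi(J)\pi(J')}{\pi(J)+\pi(J')}\big([Z_{m-1}]_J-[Z_{m-1}]_{J'}\big)^2\le2c_J[Z]_J^2+2c_{J'}[Z]_{J'}^2 .
\]
So it suffices to bound $2\sum_Jc_J[Z]_J^2$.

In each pair of siblings, mark one that has no more leaves than the other. Both coefficients of the pair are at most the probability of the marked node. A marked node has at most half the leaves of its parent, so a state lies in at most $\log_2K$ marked nodes. For every node $I$ it follows that
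\[
\sum_{J\subseteq I}c_J\le(1+2\log_2K)\,\pi(I)\le3\log_2K\,\pi(I).
\]

Let $\cM'$ be the maximal operator of the refinement by single divisions. The maximal nodes with $[Z]_I>t$ partition the set $\{\cM'Z>t\}$. Therefore
\[
\sum_{J:\,[Z]_J>t}c_J\le3\log_2K\;\pi(\cM'Z>t).
\]
Integrating against $2t\,dt$ and using (\ref{eq:doob}) gives $\sum_Jc_J[Z]_J^2\le12\log_2K\,\|Z\|_D^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
Let $e=V-V_0$ and $\tilde R=(I-\beta Q)e$. Then
\[
\|\tilde R\|_D^2=2F(e)-\|e\|_D^2+\beta^2\|Qe\|_D^2\le2F(e).
\]
Put $Z_m=\tilde R+\beta Q(V_m-V_0)$. Since $\tilde R=R_\lambda+\beta QV_0-V_0$ and $\Pi_mV_0=V_0$, equation (\ref{eq:fix}) gives $V_m-V_0=\Pi_mZ_m$. Consequently
\[
Z_m=\sum_{k\ge0}\beta^k(Q\Pi_m)^k\tilde R .
\]

We bound $\max_m|(Q\Pi_m)^k\tilde R|$ in two ways. It is at most $(Q\cM)^k|\tilde R|$, whose norm is at most $2^k\|\tilde R\|_D$ by (\ref{eq:doob}). It is also a maximum of at most $K$ vectors of norm at most $\|\tilde R\|_D$, so its norm is at most $\sqrt K\|\tilde R\|_D$. Hence $Z=\max_m|Z_m|$ satisfies
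\begin{equation}\label{eq:Z}
\|Z\|_D^2\le2F(e)\Big(\sum_{k\ge0}\beta^k\min\{2^k,\sqrt K\}\Big)^2 .
\end{equation}

Now let $d_m=V_m-V_{m-1}$. Since $Z_m-Z_{m-1}=\beta Qd_m$, we have
\[
d_m=\beta\Pi_mQd_m+(\Pi_m-\Pi_{m-1})Z_{m-1}.
\]
Taking the inner product with $d_m=\Pi_md_m$ gives $F(d_m)=\langle d_m,(\Pi_m-\Pi_{m-1})Z_{m-1}\rangle_D$. By Cauchy--Schwarz and $(1-\beta)\|d_m\|_D^2\le F(d_m)$,
\[
F(d_m)\le\frac{\|(\Pi_m-\Pi_{m-1})Z_{m-1}\|_D^2}{1-\beta}.
\]
Sum over $m$ and apply Lemma \ref{lem:carleson} and (\ref{eq:Z}). The three growth rates follow by cutting the series at $k=\frac12\log_2K$.
\end{proof}

\section{Proofs of Theorems \ref{thm:threshold}(b) and \ref{thm:law}(b)}

We first rewrite the TD equation so that it involves one transition at a time. We then give the construction on which both proofs rest.

\medskip\noindent{\bf A one-step equation.} Let $Y_m$ be the solution of
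\begin{equation}\label{eq:Y}
Y_m=\big(\lambda I+(1-\lambda)\Pi_m\big)(R+\gamma PY_m),
\end{equation}
which is unique by contraction in the maximum norm. The vector $W=R+\gamma PY_m$ satisfies $W=R+\gamma\lambda PW+\gamma(1-\lambda)P\Pi_mW$, that is, $W=R_\lambda+\beta Q\Pi_mW$. So $\Pi_mW$ solves (\ref{eq:fix}), and
\begin{equation}\label{eq:VY}
V_m=\Pi_m(R+\gamma PY_m),\qquad Y_m=\lambda(R_\lambda+\beta QV_m)+(1-\lambda)V_m .
\end{equation}

\noindent{\bf Networks.} A \emph{network} consists of a finite set with a row vector $w$ of positive weights, a substochastic matrix $P$ that has no directed cycles and satisfies $wP\le w$, a reward $R\ge0$, and a refinement. We take cell averages with the weights $w$. We define $Y_m$ by (\ref{eq:Y}) and $V_m$ by the first identity in (\ref{eq:VY}).

Every network can be completed to an instance. Let $\delta=(w-wP)\mathbf 1$, which is positive because $P$ has no cycles. Add a state $o$ with weight $2\delta$, zero reward and a cell of its own. Send all missing transition probability to $o$. Let $o$ stay put with probability $1/2$ and move to $s$ with probability $(w-wP)_s/(2\delta)$.

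The weights are now stationary and positive, so every state is recurrent. Every state leads to $o$, which has a loop, so the chain is irreducible and aperiodic. Completion adds only nonnegative terms to the Neumann series for (\ref{eq:Y}). It therefore cannot decrease $Y_m$ or $V_m$.

\medskip\noindent{\bf The staggered network.} Fix integers $k,L\ge1$ and $b>L$. The states are the triples
\[
(j,\ell,c),\qquad 0\le j\le k,\quad1\le\ell\le L,\quad0\le c<b^j .
\]
We call $j$ the layer and $\ell$ the level. The state $(j,\ell,c)$ has weight $b^{-j}$ and a reward $r_j(\ell)\ge0$, to be chosen later. Layer $0$ has no outgoing transitions. For $j\ge1$ the transition is deterministic:
\[
(j,\ell,c)\longrightarrow\big(j-1,\ \ell,\ (\lfloor c/b\rfloor+\ell)\bmod b^{j-1}\big).
\]
Each state below layer $k$ has exactly $b$ predecessors. Hence $wP\le w$ and $\delta=L$.

The stages are $m=0,\dots,b^k-1$. Put $t_j=\lfloor m/b^{k-j}\rfloor$, the number formed by the first $j$ of the $k$ base-$b$ digits of $m$. For each $j\ge1$ and each $c$, the set
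\[
\{(j,i,c):\ 1\le i\le\min(L,\,c-t_j)\}
\]
is a cell of $\cA_m$ if it is nonempty. All other states are singletons. These sets shrink as $m$ grows, so the partitions form a refinement.

Call $m$ \emph{good} if all its $k$ digits are less than $b-L$. For good $m$, the \emph{active} states are
\[
s_m(j,\ell)=\big(j,\ \ell,\ (t_j+\ell)\bmod b^j\big).
\]
Let $H$ be the Ces\`aro matrix, $Hu(\ell)=\frac1\ell\sum_{i\le\ell}u(i)$. Define vectors indexed by levels through
\begin{equation}\label{eq:rec}
y_0=r_0,\qquad y_j=\big(\lambda I+(1-\lambda)H\big)(r_j+\gamma y_{j-1}),\qquad v_j=H(r_j+\gamma y_{j-1}).
\end{equation}

\begin{lemma}\label{lem:stagger}
For good $m$ and $1\le j\le k$,
\[
Y_m(s_m(j,\ell))=y_j(\ell),\qquad V_m(s_m(j,\ell))=v_j(\ell).
\]
The states of layer $j$ and level $\ell$ that are active at some good stage have total weight $(1-L/b)^j$.
\end{lemma}

\begin{proof}
Let $j\ge1$. The last digit of $t_j$ is less than $b-L$, so adding $\ell$ causes no carry. Thus $t_j+\ell<b^j$ and $\lfloor(t_j+\ell)/b\rfloor=t_{j-1}$.

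It follows that the cell of $s_m(j,\ell)$ consists of the $\ell$ equally weighted states $(j,i,t_j+\ell)$ with $i\le\ell$. It also follows that the $i$th of these moves to $s_m(j-1,i)$. If $Y_m(s_m(j-1,\cdot))=y_{j-1}$, then $R+\gamma PY_m$ equals $r_j(i)+\gamma y_{j-1}(i)$ at this $i$th state, and (\ref{eq:Y}) and (\ref{eq:VY}) give both identities for $j$. The induction starts because $Y_m=r_0$ on layer $0$.

Finally, $t_j$ takes $(b-L)^j$ values at good stages. Each gives a different state of weight $b^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}(b)]
Fix $L$ and take $r_j=r$ for all $j$, where $r(\ell)=\rho(\ell/L)$. After completion the total weight is $(k+3)L$, and each level has probability less than $1/L$. Hence $R\dn\le\rho$.

The recursion for $y_j$ is a contraction in the maximum norm, so $y_j\to y$ and $v_j\to v$ as $j\to\infty$. The vector $W=r+\gamma y$ satisfies $v=HW$ and $W=r+\gamma\lambda W+\gamma(1-\lambda)v$. Solving these equations gives
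\[
v=\frac1{1-\gamma\lambda}\sum_{i\ge0}\beta^iH^{i+1}r .
\]
This vector is nonincreasing in $\ell$, because $r$ is and $H$ preserves monotonicity.

Choose $j_0\ge1$ with $v_j\ge v-1/L$ for all $j\ge j_0$. By Lemma \ref{lem:stagger}, the states of level $\ell$ with $M\ge v(\ell)-1/L$ have probability at least
\[
\frac{(k-j_0)(1-L/b)^k}{(k+3)L}.
\]
Take $k$, and then $b$, so large that this exceeds $1/(L+1)$. This defines one instance for each $L$.

Fix $x\in(0,1)$ and let $\ell_0=\lceil x(L+1)\rceil$, which is at most $L$ for large $L$. Adding the probabilities above over the levels $\ell\le\ell_0$ gives
\[
M\dn(x)\ge v(\ell_0)-1/L .
\]
Define $\ell_i=\lceil\ell_{i-1}\xi_i\rceil$, so that $H^ir(\ell_0)=E\,\rho(\ell_i/L)$. For fixed $i\ge1$ we have $\ell_i/L\to x\xi_1\cdots\xi_i$ as $L\to\infty$, and the monotone function $\rho$ is almost surely continuous at this point. Fatou's lemma and (\ref{eq:series}) now give $\liminf_LM\dn(x)\ge\cG\rho(x)$. Part (a) gives the reverse inequality.
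\end{proof}

\noindent{\bf From increments to maxima.} To prove Theorem \ref{thm:threshold}(b), it will be enough to make $\|M\|_D$ large using few cells. The reduction is the classical Rademacher--Menshov argument.

\begin{lemma}\label{lem:rm}
In every instance with at most $K$ cells,
\[
\big\|\max_m|V_m-V_0|\big\|_D^2\le\frac{\lceil\log_2K\rceil^2\,C(K)}{1-\beta}\,F(V-V_0).
\]
If $P$ is reversible, $C(K)$ may be replaced by $1$.
\end{lemma}

\begin{proof}
Let $h=\lceil\log_2K\rceil$ and delete repeated partitions, so that $N<2^h$. The binary expansion of $m$ writes $V_m-V_0$ as a sum of terms $V_{a2^i}-V_{(a-1)2^i}$, with at most one for each $i<h$. By Cauchy--Schwarz,
\[
\max_m|V_m-V_0|^2\le h\sum_{i<h}\ \sum_{1\le a\le N/2^i}\big|V_{a2^i}-V_{(a-1)2^i}\big|^2 .
\]
For each $i$, the partitions $\cA_{a2^i}$ form a refinement starting at $\cA_0$. Average over $\pi$ and use $(1-\beta)\|U\|_D^2\le F(U)$. Then apply the definition of $C(K)$, or Proposition \ref{prop:rev}, to each inner sum.
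\end{proof}

Both $\|V\|_D$ and $\|V_0\|_D$ are at most $\|R\|_D/(1-\gamma)$. Also, (\ref{eq:VY}) gives $\|\max_m|Y_m|\|_D\le\|R_\lambda\|_D+\|M\|_D$. Hence there is a constant $c_1$, depending only on $\gamma$ and $\lambda$, such that
\begin{equation}\label{eq:reduce}
\big\|\max_m|Y_m|\big\|_D^2\le c_1\big(1+C(K)\log_2^2K\big)\|R\|_D^2 .
\end{equation}

\noindent{\bf Amplifiers.} Fix a finite set $\mathcal Z$ with positive weights $\nu$ and a nonzero function $u\ge0$ on it. A \emph{port of size $a$} in a network is a set of states identified with $\mathcal Z$ and having weights $a\nu$. An \emph{amplifier} is a network with the following disjoint ports.
\begin{itemize}
\item One exit port of size $1$. Its states are always singleton cells and have no outgoing transitions. The reward is $u$ on this port and zero elsewhere.
\item Entry ports $i=1,\dots,d$, where $d\ge2$, whose states have no incoming transitions. Port $i$ has size $a_i$, and at some stage $m_i$ we have $Y_{m_i}\ge q_iu$ on it, with $q_i\ge0$.
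\end{itemize}
The \emph{gain} of the amplifier is $g=\sum_ia_iq_i^2$.

\begin{lemma}\label{lem:amp}
If an amplifier has $d$ entry ports and gain $g>1$, then
\[
\liminf_{K\to\infty}\frac{\log C(K)}{\log K}\ge\frac{\log g}{\log d}.
\]
\end{lemma}

\begin{proof}
Call the amplifier $\cN$, and let $\cN'$ be any amplifier with the same $\mathcal Z,\nu,u$. Write $a_i',q_i',m_i',g'$ for its data. To entry port $i$ of $\cN'$ attach a copy of $\cN$ with zero reward and with weights multiplied by $a_i'$. We do this by identifying the exit port of the copy with port $i$. The identified states keep their cells and transitions from $\cN'$. They had no incoming transitions, so $wP\le w$ still holds.

Run through the partitions of $\cN'$. At stage $m_i'$, pause and run through the partitions of copy $i$. Each copy stays at its first partition before its turn and at its last partition afterwards. This is a refinement.

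Equation (\ref{eq:Y}) is unchanged on $\cN'$. On the other states of copy $i$ it is the equation of $\cN$, with the exit values $u$ replaced by the current values on port $i$. During the pause these values are at least $q_i'u$. By linearity and positivity, the solution on the copy is then at least $q_i'$ times the solution for $\cN$. The entry ports of the copies therefore make the new network an amplifier of gain $g'g$.

Repeating this step gives an amplifier of gain $g^n$ whose completion has at most $|\cN|d^n$ states. In that instance $\|\max_mY_m\|_D^2\ge g^n\|R\|_D^2$. Apply (\ref{eq:reduce}) with $K=|\cN|d^n$, and use that $C(K)$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(b)]
Suppose that $\beta>1/2$, that is, $\gamma(2-\lambda)>1$. Take the staggered network with $r_0=e_1$, the indicator of level $1$, and $r_j=0$ for $j\ge1$. Let ports be single states, with $\nu=u=1$. The exit is $(0,1,0)$, and the entries are the states of layer $k$ that are active at some good stage. By Lemma \ref{lem:stagger}, the gain is
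\[
g=(1-L/b)^k\sum_{\ell\le L}(A^ke_1)(\ell)^2,\qquad A=\gamma\big(\lambda I+(1-\lambda)H\big).
\]
Since $H$ is lower triangular, we may regard $A$ as an infinite matrix that does not depend on $L$.

Choose $\mu\in(1,2)$ with $\alpha:=\gamma(\lambda+(1-\lambda)\mu)>1$. We use a left eigenvector of the Ces\`aro matrix, as in \citet{bhs}. Let
\[
z_1=1,\qquad z_{\ell+1}=\Big(1-\frac1{\mu\ell}\Big)z_\ell .
\]
Then $0<z_\ell\le\ell^{-1/\mu}$, so $z$ is square summable. Telescoping $z_i/i=\mu(z_i-z_{i+1})$ gives $\sum_{i\ge\ell}z_i/i=\mu z_\ell$, which says that $z^TH=\mu z^T$. Hence $z^TA^ke_1=\alpha^k$, and by Cauchy--Schwarz $\sum_{\ell\ge1}(A^ke_1)(\ell)^2\to\infty$ as $k\to\infty$.

Choose $k\ge1$ so that this sum exceeds $1$. Then choose $L\ge2$, and finally $b$, so that $g>1$. Lemma \ref{lem:amp} gives the first claim.

For the second claim let $\lambda=0$. We use a layered version of the walk with momentum of \citet{dhn}. Fix $n\ge3$. The states are $(j,z,\sigma)$ with $0\le j\le n$, $z\in\mathbb Z_{2n}$ and $\sigma=\pm1$, all of weight $1$. For $j\ge1$ the transition is
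\[
(j,z,\sigma)\longrightarrow(j-1,z+\sigma,\sigma).
\]
Let $u(z)=\max\{\cos(\pi z/n),0\}$ and $\mathcal Z=\{(z,\sigma):u(z)>0\}$. The reward is $u(z)$ on layer $0$ and zero elsewhere, and the exit port is the copy of $\mathcal Z$ in layer $0$. The partition $\cA_0$ pairs $(j,z,1)$ with $(j,z,-1)$ for $j\ge1$ and leaves layer $0$ as singletons. The partition $\cA_1$ consists of singletons.

At stage $0$, the values on each layer are $\gamma$ times the averages over the two neighboring positions in the layer below. Convexity of the positive part gives
\[
\tfrac12\big(u(z+1)+u(z-1)\big)\ge\cos(\pi/n)\,u(z).
\]
At stage $1$, a state of layer $n$ travels half way around the ring. Therefore
\[
Y_0(n,z,\sigma)\ge\big(\gamma\cos(\pi/n)\big)^nu(z),\qquad Y_1(n,z,\sigma)=\gamma^nu(z+n).
\]
The sets $\{u(z)>0\}$ and $\{u(z+n)>0\}$ in layer $n$ are disjoint copies of $\mathcal Z$. With these as entry ports, $d=2$ and $g\ge2(\gamma\cos(\pi/n))^{2n}$. For $n=\lceil3/\sqrt{1-\gamma}\rceil$ this gives $\log_2g\ge1-O(\sqrt{1-\gamma})$ as $\gamma\to1$, and Lemma \ref{lem:amp} completes the proof.
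\end{proof}

\section{Proof of Corollary \ref{cor:ae}}

\noindent{\bf Convergence.} We use the dominated convergence theorem for conditional expectations \citep{durrett}. If $U_m\to U$ almost everywhere and $\sup_m|U_m|$ is integrable, it gives $\Pi_mU_m\to U$ almost everywhere, since the partitions generate the $\sigma$-field.

We may assume that $p<\infty$. Let $T_{k,m}=(\Pi_mQ)^k\Pi_mR_\lambda$ and $G_k=(\cM Q)^k\cM R_\lambda$, where $\cM$ is now a supremum. Then $|T_{k,m}|\le G_k$, and (\ref{eq:doob}) gives
\[
\|G_k\|_p\le\Big(\frac p{p-1}\Big)^{k+1}\|R_\lambda\|_p .
\]
Since $\beta p/(p-1)<1$, the sum $\sum_k\beta^kG_k$ is finite almost everywhere.

We claim that $T_{k,m}\to Q^kR_\lambda$ almost everywhere as $m\to\infty$. For $k=0$ this follows from the theorem just quoted. Suppose it holds for $k$. Because $Q$ preserves $\pi$, for almost every $s$ the measure $Q(s,\cdot)$ integrates $G_k$ and gives no mass to the exceptional set. So $QT_{k,m}\to Q^{k+1}R_\lambda$ almost everywhere, with dominating function $QG_k$. The same theorem then gives the claim for $k+1$.

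Dominated convergence in the series (\ref{eq:fix}) now yields $V_m\to\sum_k\beta^kQ^kR_\lambda=V$.

\medskip\noindent{\bf Divergence.} It suffices to treat $p=1/(1-\beta)$. Fix $n\ge1$. For $0<\eta<1-\beta$ let $\rho(x)=2n\eta\,x^{-(1-\beta-\eta)}$. Direct integration gives $\|\rho\|_p\le2n\eta^\beta$, while (\ref{eq:eig}) gives $\cG\rho\ge2n$. Take $\eta$ small and apply Theorem \ref{thm:law}(b) at $x=1-2^{-n}$. We obtain a finite instance with
\[
R^{(n)}\ge0,\qquad\|R^{(n)}\|_p\le2^{-n},\qquad\pi^{(n)}\big(M^{(n)}\ge n\big)\ge1-2^{-n}.
\]
Extend its refinement so that it starts with one cell and ends with singletons.

Run these chains independently on the product space, with the product measure and the reward $R=\sum_nR^{(n)}\in L^p$. Refine the coordinates one after another. The resulting product partitions are finite and generate the $\sigma$-field.

On functions of coordinate $n$ alone, the kernel and the cell averages act as they do in the $n$th instance. All rewards are nonnegative, so (\ref{eq:fix}) gives $\sup_mV_m\ge M^{(n)}$ for every $n$. By the Borel--Cantelli lemma, $\sup_mV_m=\infty$ almost everywhere. Each $V_m$ is finite, so $\limsup_mV_m=\infty$ almost everywhere. \qed

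\end{document}
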